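# Any Two Service Laws Can Break LAG: Sensitivity in Online Assignment with Reusable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The index policy LAG assigns reusable servers to tasks using the dual of a linear program, OCC-LP. Gurushankar proved that it attains the LP value in a mean-field limit if its fluid dynamics have a global attractor. The LP and the policy see service times only through their means. We ask which service laws make LAG optimal whatever the scores are.

No two laws can be combined safely. Given two distinct bounded laws and a fine enough time step, we build an instance that uses only those laws and on which LAG's steady-state mean-field reward is an arbitrarily small fraction of the optimum. One law $X$ suffices if $\mathbb E\sin(\omega X)<0$ for some $\omega>0$, as with deterministic service.

In the other direction, suppose all tasks share a law whose renewal sequence has total variation below one. Under a bound on the arrival rate, LAG is then optimal with no attractor assumption. This covers all decreasing hazard rates and some increasing ones.

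## 1 Introduction

Different calls to a call center take different times to handle, and the same is true of papers sent to referees. Planning tools usually record only the mean time for each kind of task. In loss systems this is often harmless: Erlang's blocking formula depends on nothing else.

The policy LAG of Gurushankar [1] also uses only means. Theorem 4.1 of [1] shows that it is mean-field optimal for arbitrary bounded, type-dependent service laws, under a *global attractor assumption*. No condition implying that assumption is given there.

We ask whether LAG's performance is as insensitive to the service laws as its definition. It is not. LAG can be optimal for all scores under each of two nearly identical laws, and lose almost everything when both are present.

### 1.1 Model

We follow [1]. There are $R$ server types and $V$ task types. Task type $v$ has an arrival rate $\lambda_v>0$, a duration $D_v\in\{1,\dots,d\}$ and scores $s_{vr}\ge0$. Put $\Lambda=\sum_v\lambda_v\le1$. The $(m,n)$-system has $mn$ copies of each server type, and each step runs as follows.

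- **(A1)** The copies of each type are dealt at random to $m$ dispatchers, $n$ to each.
- **(A2)** Each dispatcher independently receives a type-$v$ task with probability $\lambda_v$.
- **(A3)** A dispatcher with fewer than $nk$ free copies drops its task. Otherwise it assigns exactly $nk$, earning $s_{vr}$ per copy of type $r$. These share one draw of $D_v$ and are busy for the next $D_v$ steps.

$\mathrm{Reward}_{m,n}$ is the long-run expected reward per step. As in [1], we assume $\rho:=\frac kR\sum_v\lambda_v\mathbb E D_v<1-\frac kR$. Let OPT be the value of OCC-LP:

$$\max\sum_{v,r}s_{vr}u_{vr}\quad\text{s.t.}\quad \sum_r u_{vr}=k\lambda_v,\quad \phi_r=1-\sum_v\mathbb E[D_v]u_{vr},\quad 0\le u_{vr}\le\lambda_v\phi_r .$$

Relaxing the first constraint with multipliers $\ell_v$ leaves one LP per server, with value $q_r(\ell)$. Fix optimal solutions $(u^*,\phi^*)$ and $\ell^*$. The index is

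$$L(v,r)=s_{vr}-\ell_v^*-\mathbb E[D_v]\,q_r(\ell^*).$$

Given free fractions $c\in[0,1]^R$, the *waterfill* $W_v(c)$ takes total mass $\min(k,\sum_rc_r)$ in decreasing index order. At index zero, the servers with $u^*_{vr}>0$ come first, and they are filled in proportion to $u^*_{vr}$ up to capacity. LAG rounds $nW_v(c)$ by largest remainders.

From step $d$ on, the free fractions along any fluid orbit satisfy

$$\phi(t)=\mathbf 1-\sum_v\lambda_v\sum_{s\ge1}\Pr(D_v\ge s)\,W_v(\phi(t-s)).\tag{1}$$

The vector $\phi^*$ is a constant solution, and $\lambda_vW_v(\phi^*)=u^*_v$ [1, Lemma 4.3]. The attractor assumption says that every orbit converges to it.

### 1.2 Why This Question Is Hard

Equation (1) always has exactly one constant solution (Lemma 3.1), and it depends only on the means. Fixed-point calculations therefore cannot detect a failure.

Linear instability does not settle the question either. Orbits might leave the fixed point and return, spending most of their time near it. Also, reward is measured in steady state before $m,n\to\infty$, so one bad fluid orbit proves nothing about it. We must control the stationary law, and then turn a small oscillation into a large loss.

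### 1.3 Our Contributions

**Failure for every pair of laws.** Our main result is the following.

**Theorem 1.1 (Informal; see Theorem 5.1).** *For any two distinct bounded service laws, any $\varepsilon>0$ and any fine enough time step, there is an instance on which LAG earns at most $\varepsilon\,\mathrm{OPT}$ in the mean-field limit, while another policy earns at least $(1-\varepsilon)\mathrm{OPT}$.*

These instances are lightly loaded and have a unique dual optimum, and the failure occurs under every tie-breaking rule. The attractor assumption of [1] must fail on them, so it is a real restriction on the service laws.

**Optimality without the assumption.** For a common law we give a criterion that involves only that law and $\Lambda$ (Theorem 4.1). It covers both call-center instances of [1] at all loads tested there.

**Priority rules as instances of LAG.** Every priority rule with a regular equilibrium is LAG for suitable scores (Proposition 3.2). This lets us design the dynamics first and the scores afterwards.

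## 2 Related Work

Our question lies between many-server queueing and restless bandits.

### 2.1 Parallel Server Systems

The closest work we know is by Stolyar and Yudovina [2]. They show that a load-balancing rule can be locally unstable when exponential service rates depend on both class and pool, and that stationary laws can then escape on the diffusion scale. They also prove local stability when the rates depend on the class alone. In our setting, dependence on the class alone causes failure, and the escape is on the fluid scale.

Oscillating fluid limits also arise from overload controls [3], and multiple equilibria arise in loss networks [4]. Insensitivity of a mean-field fixed point is proved for power-of-$d$ routing in [5]. The global convergence results of [6, 7, 8] use monotonicity and need decreasing hazard rates. Our criterion does not need them.

### 2.2 Restless Bandits and Mean-Field Analysis

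The attractor assumption comes from Weber and Weiss [9]; see also Verloop [10]. Index policies can have a constant gap without it [9, 11, 12]. Those are individual examples with specially chosen arm dynamics, whereas our service laws are prescribed. Hong et al. [13] prove that, for a class of locally unstable bandits, every policy has an LP gap of at least square-root order. That bound vanishes in the limit, while our loss does not.

### 2.3 Borrowed Techniques

Lemma 3.1 uses the argument of Crandall and Tartar [14]. Inverting the kernel of a Volterra equation to get a contraction follows Clément and Nohel [15], and renewal equations are used for many-server convergence in [16]. The resolvent expansion in Appendix C is standard [18, Ch. 7]. Comparing the exponential costs of entering and leaving a region is the method of Freidlin and Wentzell [19]; see also Benaïm [20].

## 3 The Structure of LAG

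Proofs for this section are in Appendix A.

**Lemma 3.1.** *The map $c\mapsto c-W_v(c)$ is nonexpansive in $\ell_1$. Hence $W_v$ is $2$-Lipschitz, and (1) has exactly one constant solution.*

**Definition 3.1 (Pool network).** Partition the server types into *pools*, with $K_p$ types in pool $p$. Its *level* is $\Phi_p=\sum_{r\in p}\phi_r$. Each task type has a ranked list of all pools, and the *list policy* takes free copies in that order. We write $W_v(\Phi)$ for the resulting allocation to pools.

An *equilibrium* solves $\Phi^*=K-\sum_v\lambda_v\mathbb E[D_v]W_v(\Phi^*)$. It is *regular* if $\Phi^*>0$ and each $v$ has a *marginal pool* $p(v)$ with $0<W_{v,p(v)}(\Phi^*)<\Phi^*_{p(v)}$.

**Proposition 3.2.** *Take a pool network with a regular equilibrium. Let $L(v,p)$ decrease strictly along the list of $v$ and vanish at $p(v)$, and let $\ell_v\ge-\min_pL(v,p)$. Set*

$$q_p=\sum_v\lambda_vL(v,p)^+,\qquad s_{vr}=L(v,p)+\ell_v+\mathbb E[D_v]\,q_p\quad(r\in p).$$

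*Then $\ell$ is the unique dual optimum, and the equilibrium allocation is optimal for OCC-LP. For every primal optimum and tie-breaking order, LAG takes the same number of copies from each pool as the list policy.*

## 4 Mean-Field Optimality under One Service Law

Here all types share one law $D$, which may be unbounded but has finite mean. Let $U_j$ be the probability that $j$ is a partial sum of independent copies of $D$, with $U_0=1$. Put $g_j=U_{j-1}-U_j$. The renewal identity $\sum_jU_jz^j=1/(1-\mathbb Ez^D)$ gives

$$\frac1{B(z)}=1-\sum_{j\ge1}g_jz^j,\qquad\text{where } B(z)=\sum_{s\ge1}\Pr(D\ge s)z^{s-1}.\tag{2}$$

In particular $g_1=\Pr(D\ge2)$. Let $\theta=\sum_j|g_j|$, the total variation of $(U_j)$.

**Theorem 4.1.** *If $\theta<1$ and $\Lambda\le\Pr(D\ge2)$, then for every score matrix*

$$\frac{\mathrm{Reward}_{m,n}(\mathrm{LAG})}{mn}=\mathrm{OPT}+O(m^{-1/2}+n^{-1/2}).$$

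*If $D$ is bounded, the global attractor assumption holds.*

For unbounded $D$, the estimate applies to every limit point of the time-averaged expected reward.

**Proposition 4.2.** *We have $\theta<1$ in both of these cases:*

1. *$D$ has nonincreasing hazard rate.*
2. *$D=\lceil NZ_\mu\rceil$, where $N$ is a positive integer and $Z_\mu$ is exponential with rate $\mu\ge1$, conditioned to be at most $2$.*

Both proofs are in Appendix B.

## 5 Mean-Field Failure

**Theorem 5.1.** *Let $X_1,X_2$ be bounded positive random variables. Suppose that either*

- *(a) their laws differ, or*
- *(b) their laws agree and $\mathbb E\sin(\omega X_1)<0$ for some $\omega>0$.*

*For every $\varepsilon\in(0,1)$ and every sufficiently large real $N$, there is an instance with $k=3$, $\rho\le\varepsilon$, $\Lambda=O(1/N)$ and a unique dual optimum, in which each duration is distributed as $\lceil NX_1\rceil$ or $\lceil NX_2\rceil$, and*

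$$\limsup_{m,n\to\infty}\frac{\mathrm{Reward}_{m,n}(\mathrm{LAG})}{mn}\le\varepsilon\,\mathrm{OPT}.$$

*This holds for all initial states and tie-breaking choices. On the same instance $\mathrm{OPT}>0$, and some list policy earns at least $(1-\varepsilon)\mathrm{OPT}$ in the limit.*

For example, $Z_1$ and $Z_{1.01}$ each satisfy Theorem 4.1 alone, but together they fall under (a). Every integer-valued $X$ falls under (b), because $\mathbb E\sin(\omega X)$ is then odd, periodic and not identically zero. So every duration law admitted in [1] breaks LAG on some instance once it is multiplied by a large enough integer.

We build a ring of pools that keeps oscillating. We then turn the oscillation into a permanent overflow, which occupies the only valuable servers.

### 5.1 Time Scale and Budgets

Rescaling $N$, assume $X_i\le\frac12$. Put

$$D_i=\lceil NX_i\rceil,\qquad b_i(x)=\Pr(X_i>x)\ \ (x\ge0),\qquad \hat b_i(z)=\int_0^\infty e^{-zx}b_i(x)\,dx=\frac{1-\mathbb Ee^{-zX_i}}z .$$

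From now on a step lasts $1/N$ time units, and sequences are right-continuous step functions. For vectors, $|\cdot|$ is the maximum norm unless stated otherwise. Write $\|F\|_t=\sup_{[t-1,t)}|F|$.

A type with law $i$ and *intensity* $\alpha$ has arrival rate $\alpha\,\mathbb EX_i/\mathbb ED_i$. Its *load* $\alpha\,\mathbb EX_i$ does not depend on $N$. Its term in (1) is $\alpha\mathcal B_iW_v$, where

$$\mathcal B_iF(t)=\frac{\mathbb EX_i}{\mathbb ED_i}\sum_{s\ge1}\Pr(D_i\ge s)F(t-s/N),\qquad |\mathcal B_iF(t)-(b_i*F)(t)|\le\frac CN\|F\|_t .\tag{3}$$

The inequality holds because $\Pr(D_i\ge s)=b_i((s-1)/N)$ and $b_i$ is monotone. Up to a factor $1-O(1/N)$, the two kernels are within $3/N$ in $L^1$.

There is a *reserve* pool of size $3d+4$. A step assigns mass at most $3$, so in steady state the reserve's level is always at least $4$. Every list below continues with the reserve and then with the remaining pools in any order. Types use law 1 unless we say otherwise.

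A type of intensity at most $1$ can be given any *budget* $\beta\in[\frac32,3)$, as follows. Put a private *spacer* pool of size $3$ at the head of its list. Add one more type whose list is just this spacer, with intensity chosen so that the two loads sum to $\beta/(3-\beta)$. Both types always take everything free in the spacer. Its equilibrium level is therefore $3-\beta$, which leaves demand $\beta$ for the rest of the list.

### 5.2 A Ring at the Edge of Stability

Index $Q$ pools by $\mathbb Z_Q$. For each $p$, each $s\ne0$ and each $i\in\{1,2\}$, create a *circulating* type with law $i$, intensity $\alpha_i(s)>0$ and list $(p,p+s)$. When all levels lie in $(\frac32,3)$, it takes $\Phi_p$ from $p$ and $3-\Phi_p$ from $p+s$.

Let $\zeta=e^{2\pi\mathrm i/Q}$ and $y^{(j)}=Q^{-1}\sum_py_p\zeta^{-jp}$. In the linearized dynamics, Fourier mode $j$ has characteristic function

$$H_j(z)=1+A_{1j}\hat b_1(z)+A_{2j}\hat b_2(z),\qquad A_{ij}=\sum_{s\neq0}\alpha_i(s)(1-\zeta^{-js}).$$

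Call $H_j$ *stable* if it has no zero with $\operatorname{Re}z\ge0$. By Fourier inversion, real intensities correspond bijectively to arrays $(A_{ij})_{j\ne0}$ with $A_{i,-j}=\overline{A_{ij}}$. So we can perturb one conjugate pair of modes and leave the others fixed.

**Lemma 5.2 (Critical ring).** *After possibly exchanging the laws, there are a power of two $Q$, positive intensities, a mode $j_0\notin\{0,Q/2\}$ and signs $s_0,\sigma\in\{\pm1\}$ such that:*

1. *$H_j$ is stable for $j\ne\pm j_0$.*
2. *$H_{j_0}$ has no zero with $\operatorname{Re}z>0$. Its imaginary zeros $z_l$ form a finite nonempty set, are simple, and satisfy $\hat b_1(z_l)\ne0$.*
3. *Put $\chi=1-\zeta^{-j_0s_0}$. If $x\sigma\chi$ is added to $A_{1j_0}$, then every $\operatorname{Re}z_l$ has positive derivative at $x=0$.*

Fix small $\delta,h>0$, and put $\nu=h^3\delta$ and $\delta'=\nu/(3Q)$. Subtract $(\frac12+\frac\sigma4)h\chi$ from $A_{1j_0}$, and its conjugate from $A_{1,-j_0}$. For each $p$ add two types:

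- a *throttle*, with intensity $h$, budget $\Phi^\circ+\sigma\delta$ and list $(p,p+s_0)$;
- a *probe*, with intensity $h^2$, budget $\Phi^\circ-\delta'$ and list $(p,P_1)$, where $P_1$ is a pool outside the ring.

All ring pools have equilibrium level $\Phi^\circ$ if their common size is

$$\Phi^\circ+3\sum_{i,s}\alpha_i(s)\mathbb EX_i+\big[h(\Phi^\circ+\sigma\delta)+h^2(\Phi^\circ-\delta')\big]\mathbb EX_1 .$$

Choose $\Phi^\circ\in[\frac74,\frac{11}4]$ to make this an integer, and let $y_p=\Phi_p-\Phi^\circ$. The throttles make small oscillations grow and larger ones decay.

**Proposition 5.3 (The ring does not settle).** *Take $\delta$ and then $h$ small enough, depending only on the ring of Lemma 5.2. Suppose that $N\ge h^{-2}$, that $\Lambda<1$, and that no other type ranks the ring's pools or spacers above the reserve. Then, under any stationary laws of the list policy,*

$$\Pr(\|y\|_0\le\nu)\to0\qquad\text{as }m,n\to\infty .$$

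Both results are proved in Appendix C. It is essential below that $\nu$ does not depend on $N$.

### 5.3 Proof of Theorem 5.1

**The network.** Choose $x_0>0$ with $b_1\ge\frac12$ on $[0,x_0]$, and an integer $I>4/x_0$. The convolution power $b_1^{*I}$ is then bounded below by a positive constant on $[1,4]$.

Attach to the ring pools $P_1,\dots,P_I$ of size $2$, together with these types of small intensity $\eta$:

- for each $l<I$, a *relay* with list $(P_l,P_{l+1})$;
- an *outlet* with budget $\Phi^*_{P_I}-\delta''$ and list $(P_I,\star)$.

Here $\Phi^*_{P_l}=2-O(\eta)$ is found by solving the linear equilibrium equations in order of $l$.

Take $M$ disjoint copies of this structure. They share only the reserve and one *premium* pool $\star$ of size $5$. Add a premium type with intensity $1$ and list $(\star)$, and call its arrival rate $\lambda_\star$. At equilibrium no probe reaches $P_1$ and no outlet reaches $\star$, so $\Phi^*_\star\ge\frac72$. The equilibrium is regular.

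We will fix $\eta,\delta'',M$ independently of $N$. Hence $\Lambda=O(1/N)$, and the load conditions hold for large $N$.

**Passing to the limit.** Fix a large $N$. Each $(m,n)$-chain is finite, so its reward is an expectation under some stationary law. Take any subsequential weak limit of the stationary two-sided level processes.

By Lemma C.2, the limit satisfies (1) exactly at the level of pools, with $K$ in place of $\mathbf 1$. Its spacers stay at equilibrium, as shown after that lemma. By Proposition 5.3, each ring has $\|y\|_t\ge\nu$ at every grid time.

**The probes overflow regularly.** Let $t$ be a grid time, and suppose that all $y_p>-2\delta'$ on $[t-2,t)$. During that interval, circulating types and throttles take constant totals from the ring, and each probe falls short of its budget by at most $\delta'$. Hence $0\le\sum_py_p\le Q\delta'$ on $[t-1,t)$. This gives $\|y\|_t<3Q\delta'=\nu$, a contradiction.

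So some $y_p$ reaches $-2\delta'$ in every such interval. Ring levels move by $O(1/N)$ per step. For large $N$, the overflow

$$f_0=h^2\sum_p(-y_p-\delta')^+$$

therefore has integral at least $c_1>0$ over every interval of length $3$. By (3) and the choice of $I$, we get $\mathcal B_1^If_0\ge c_2>0$ at all times. Neither constant depends on $N$, $\eta$, $\delta''$ or $M$.

**The outlets overflow always.** For small $h$ and $\eta$, the relay pools have levels in $[\frac74,2]$. Their deviations $x_l$ from equilibrium satisfy

$$x_1=-\mathcal B_1f_0-\eta\mathcal B_1x_1,\qquad x_l=\eta\mathcal B_1(x_{l-1}-x_l)\quad(1<l<I),$$

$$x_I=\eta\mathcal B_1\big(x_{I-1}-\min(x_I+\delta'',0)\big).$$

Taking suprema over all times and inducting on $l$ gives

$$x_I=-\eta^{I-1}\mathcal B_1^If_0+O(\eta^I),$$

uniformly in $N$ and $\delta''$. Fix $\eta$ so small that $x_I\le-c_2\eta^{I-1}/2$, and set $\delta''=c_2\eta^{I-1}/4$.

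Each outlet now always needs at least $\delta''$ beyond $P_I$. It takes at least $\min(\Phi_\star,\delta'')\ge\delta''\Phi_\star/5$ from the premium pool. That pool's busy mass is at most $5$, so stationarity gives

$$5\ge M\eta\,\mathbb E[X_1]\,\delta''\,\mathbb E[\Phi_\star]/5 .$$

Choose $M$ so that this forces $\mathbb E\Phi_\star\le\varepsilon$.

**The scores.** Let there be $n_0$ pools, and let $\mathrm{rk}_v(p)$ be the position of $p$ in the list of $v$. Apply Proposition 3.2 with a small $\varepsilon'>0$ and these choices:

- For non-premium types, $L(v,p)=\varepsilon'(\mathrm{rk}_v(p(v))-\mathrm{rk}_v(p))$ and $\ell_v=\varepsilon'n_0$.
- For the premium type, $L(v,\star)=0$, $L(v,p)=-1+\varepsilon'(n_0-\mathrm{rk}_v(p))$ for $p\ne\star$, and $\ell_v=1$.

The premium type scores $1$ on $\star$, and every other score is $O(\varepsilon')$. Thus $3\lambda_\star\le\mathrm{OPT}\le3\lambda_\star(1+O(\varepsilon'))$. LAG follows the lists, so its limiting reward is at most $\lambda_\star(\varepsilon+O(\varepsilon'))$. For small $\varepsilon'$ this is at most $\varepsilon\,\mathrm{OPT}$.

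Finally, move $\star$ to the end of every outlet's list. In any stationary limit of this list policy, only the premium type uses $\star$, so $\Phi_\star\ge\frac72$. The reward is then at least $3\lambda_\star\ge(1-\varepsilon)\mathrm{OPT}$. ∎

**Remark (Sharpness for linear instability).** Suppose there is one law, with $\mathbb E\sin(\omega X)\ge0$ for all $\omega>0$. Since $\operatorname{Re}\hat b(\mathrm i\omega)=\mathbb E\sin(\omega X)/\omega$, the maximum principle gives $\operatorname{Re}\hat b\ge0$ on $\operatorname{Re}z\ge0$.

At a regular equilibrium, the Jacobian of $\sum_v\alpha_vW_v$ has zero column sums and nonpositive off-diagonal entries. Its nonzero eigenvalues $A$ therefore have $\operatorname{Re}A>0$, so each $1+A\hat b$ is stable. Together with Step 1 in the proof of Lemma 5.2, this shows that (a) and (b) are exactly the cases in which some network has an unstable continuous-time linearization.

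## 6 Conclusion

Mean service times determine LAG and its fixed point, but they do not determine its reward. On a fine time scale, no positive fraction of OPT can be guaranteed over all scores once two bounded laws are allowed. With one law, the renewal criterion gives optimality, and a negative value of $\mathbb E\sin(\omega X)$ rules out any guarantee.

Our results do not decide the single laws between these two conditions, such as the uniform law. Our instances are also large, and we make no claim about how often the failure occurs in practice.

## References

1. K. Gurushankar. LAG: A mean-field optimal policy for online assignment with reusable resources. arXiv:2610.19038, 2026.
2. A. Stolyar, E. Yudovina. Systems with large flexible server pools: Instability of "natural" load balancing. *Ann. Appl. Probab.* 23, 2013.
3. O. Perry, W. Whitt. A switching fluid limit of a stochastic network under a state-space-collapse inducing control with chattering. arXiv:1407.7053.
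4. S. Zachary, I. Ziedins. Loss networks. arXiv:0903.0640.
5. T. Vasantam, A. Mukhopadhyay, R. Mazumdar. Insensitivity of the mean-field limit of loss systems under power-of-d routing. arXiv:1708.09328.
6. M. Bramson, Y. Lu, B. Prabhakar. Asymptotic independence of queues under randomized load balancing. *Queueing Syst.* 71, 2012.
7. A. Stolyar. Pull-based load distribution in large-scale heterogeneous service systems. arXiv:1407.6343.
8. B. Van Houdt. Global attraction of ODE-based mean field models with hyperexponential job sizes. arXiv:1811.05239.
9. R. Weber, G. Weiss. On an index policy for restless bandits. *J. Appl. Probab.* 27, 1990.
10. I. M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Ann. Appl. Probab.* 26, 2016.
11. N. Gast, B. Gaujal, C. Yan. Exponential asymptotic optimality of Whittle index policy. *Queueing Syst.* 104, 2023.
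12. Y. Hong, Q. Xie, Y. Chen, W. Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. *NeurIPS*, 2023.
13. Y. Hong, Q. Xie, Y. Chen, W. Wang. Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.
14. M. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. AMS* 78, 1980.
15. Ph. Clément, J. Nohel. Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. *SIAM J. Math. Anal.* 12, 1981.
16. R. Atar, W. Kang, H. Kaspi, K. Ramanan. Long-time limit of nonlinearly coupled measure-valued equations that model many-server queues with reneging. *SIAM J. Math. Anal.* 55, 2023.
17. Th. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Math. Z.* 28, 1928.
18. G. Gripenberg, S.-O. Londen, O. Staffans. *Volterra Integral and Functional Equations*. Cambridge, 1990.
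19. M. Freidlin, A. Wentzell. *Random Perturbations of Dynamical Systems*. Springer, 1984.
20. M. Benaïm. Recursive algorithms, urn processes and chaining number of chain recurrent sets. *Ergodic Theory Dynam. Systems* 18, 1998.

## A Deferred Proofs for the Structure of LAG

**Proof of Lemma 3.1.** The waterfill has the form $W_{v,r}(c)=\min(c_r,f_r(\tau))$. Here the $f_r$ are continuous, nondecreasing and independent of $c$, and $\tau$ is the least value giving total $\min(k,\sum c_r)$. Put $T_vc=c-W_v(c)$.

Let $c\le c'$. If $\sum c_r<k$, then $T_vc=0$. Otherwise $\tau'\le\tau$. In both cases $T_vc\le T_vc'$. The coordinates of $T_vc$ sum to $(\sum c_r-k)^+$, so $\|T_vc'-T_vc\|_1\le\|c'-c\|_1$. For general $c,c'$, compare both with their coordinatewise maximum. The same proof works for pools.

With $a_v=\lambda_v\mathbb ED_v$, a constant solution of (1) satisfies $(1+\sum a_v)\phi=\mathbf 1+\sum a_vT_v\phi$. This is the fixed-point equation of a strict contraction. ∎

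**Proof of Proposition 3.2.** For $r\in p$, put $\phi_r=\Phi_p^*/K_p$ and $u_{vr}=\lambda_vW_{v,p}(\Phi^*)/K_p$. This point is feasible. Any $(u',\phi')$ feasible for server $r$ satisfies

$$\sum_v(s_{vr}-\ell_v)u'_{vr}=\sum_vL(v,p)u'_{vr}+q_p(1-\phi'_r)\le q_p,$$

with equality at $(u,\phi)$. So $q_r(\ell)=q_p$, both $u$ and $\ell$ are optimal, and the index is $L$.

Let $\ell'$ be another dual optimum, with values $q'$ and indices $L'$. These are constant on pools. By [1, Lemma B.1], $q'_p=\sum_v\lambda_vL'(v,p)^+$. By the same lemma, in every primal optimum a positive index forces $u_{vr}=\lambda_v\phi_r$ and a negative index forces $u_{vr}=0$. Hence $L'(v,\cdot)$ is nonnegative above $p(v)$, zero at $p(v)$, and nonpositive below it. With $\Delta=q'-q$,

$$\Delta_p=\sum_{v:\ p\text{ above }p(v)}\lambda_v\mathbb E[D_v]\,(\Delta_{p(v)}-\Delta_p).$$

Taking $p$ to maximize $|\Delta_p|$ gives $\Delta=0$, and then $\ell'=\ell$.

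LAG therefore fills the pools in list order, and its pool totals are integers before rounding. Fractional entries occur only in the marginal pool, so rounding preserves those totals. ∎

## B Deferred Proofs for Mean-Field Optimality

**Proof of Theorem 4.1.** For $t\ge0$ put

$$y(t)=\phi(t)-\phi^*,\qquad x(t)=\sum_v\lambda_v\big(W_v(\phi(t))-W_v(\phi^*)\big),$$

and let both vanish for $t<0$. Define $e(t)=y(t)+\sum_{s\ge1}\Pr(D\ge s)x(t-s)$. By (2),

$$y(t)=\big[g_1y(t-1)-x(t-1)\big]+\sum_{j\ge2}g_jy(t-j)+e(t)-\sum_{j\ge1}g_je(t-j).$$

Lemma 3.1 gives $\|\Lambda y-x\|_1\le\Lambda\|y\|_1$. Since $\Lambda\le g_1$, the bracket has norm at most $g_1\|y(t-1)\|_1$. All sequences are bounded, so

$$\limsup_t\mathbb E\|y(t)\|_1\le\frac2{1-\theta}\limsup_t\mathbb E\|e(t)\|_1.\tag{4}$$

On a fluid orbit with $D\le d$, we have $e(t)=0$ for $t\ge d$. Hence $\phi(t)\to\phi^*$. The fluid state is a continuous function of the last $d$ values of $\phi$, so it converges too.

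Now consider the stochastic system after the initial tasks have left. The number of tasks in service is at most a sum of independent indicators with total mean at most $m\Lambda\mathbb ED$. Given the state, a dispatcher's free fractions have mean $\phi(t)$ and variances at most $1/n$. Strict underload and Chebyshev's inequality give drop probability $O(1/m+1/n)$.

So, given a task's type $v$ and duration, its allocation divided by $n$ is within

$$2R/\sqrt n+R/n+O(1/m+1/n)$$

of $W_v(\phi(t))$ in expected $\ell_1$ distance.

Up to a term that vanishes as $t\to\infty$, $-e(t)$ is a sum over past tasks of the mass they still hold, minus its fluid value. Replace each allocation by the waterfill of the system-wide state at its arrival. This costs at most $\mathbb ED$ times the bound above. The remaining centered terms are orthogonal, with total variance at most $\mathbb ED/m$ in each coordinate.

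Thus (4) is $O(m^{-1/2}+n^{-1/2})$. The reward estimate follows from the allocation bound, Lemma 3.1 and $\lambda_vW_v(\phi^*)=u^*_v$. ∎

**Proof of Proposition 4.2.** (1) The case $D\equiv1$ is immediate. Otherwise the coefficients of $B$ are positive and log-convex. Kaluza's theorem [17] says that all nonconstant coefficients of $1/B$ are then nonpositive. Hence $\theta=\sum g_j=1-1/\mathbb ED$.

(2) Put $q=e^{-\mu/N}$, $p=1-q$, $d=2N$, $r=e^{-2\mu}$ and $a=rp/(1-r)$. Then $(1-qz)B(z)=1-\Gamma(z)$ with $\Gamma=a(z+\dots+z^d)$. So

$$\frac1B=1-qz+\frac{(1-qz)\Gamma}{1-\Gamma}.$$

The absolute coefficients of $\Gamma$ sum to $ad<1$, and those of $(1-qz)\Gamma$ sum to at most $a(2+pd)$. Thus $\theta\le q+a(2+pd)/(1-ad)$. This is below $1$ when $r(3+2pd)<1$, which holds because $pd\le2\mu$ and $3+4\mu<e^{2\mu}$ for $\mu\ge1$. ∎

## C Deferred Proofs for Mean-Field Failure

### C.1 Proof of Lemma 5.2

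The functions $\hat b_i$ are entire, and they are $O(1/|z|)$ on $\operatorname{Re}z\ge-1$. So the zeros of $1+A_1\hat b_1+A_2\hat b_2$ in that region are bounded, locally uniformly in $(A_1,A_2)$. In particular, stability is an open condition.

**Step 1: an unstable ring.** We first find $z_0,A_1,A_2$, all with positive real part, such that $1+A_1\hat b_1(z_0)+A_2\hat b_2(z_0)=0$.

In case (a), $\hat b_1/\hat b_2$ is nonconstant, because $b_1\ne b_2$ and both equal $1$ at $0+$. By the open mapping theorem it is nonreal at some $z_0$ with $\operatorname{Re}z_0>0$. The two half-planes $\{A\hat b_i(z_0):\operatorname{Re}A>0\}$ have different boundary lines, so their sum is $\mathbb C$ and contains $-1$.

In case (b), $\operatorname{Re}\hat b_1(z_0)<0$ at some $z_0$ just to the right of $\mathrm i\omega$. Take $A_1=A_2=-1/(2\hat b_1(z_0))$.

The arguments of the numbers $1-\zeta^{-s}$ reach $\pm(\frac\pi2-\frac\pi Q)$. For a large power of two $Q$, each $A_i$ is therefore a combination of them with strictly positive coefficients $\alpha_i(s)$. Mode $1$ is then unstable.

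**Step 2: isolating one mode.** Multiply all intensities by $\vartheta\in(0,1]$. All modes are stable for small $\vartheta$. Let $\vartheta_c$ be the least value at which some mode $j_0$ has a zero $z_c$ with $\operatorname{Re}z_c\ge0$.

Modes $0$ and $Q/2$ have real coefficients $A_i\ge0$, and such a mode is stable. Indeed $H(0)>0$, while any other zero satisfies

$$z+\sum_iA_i(1-\mathbb Ee^{-zX_i})=0.$$

If $\operatorname{Re}z\ge0$, taking real parts forces $\mathbb Ee^{-zX_i}=1$ whenever $A_i>0$, and hence $z=0$. So $j_0\notin\{0,Q/2\}$.

Exchange the laws if needed so that $\hat b_1(z_c)\ne0$. For fixed $A_2$, the function

$$\psi(z)=-\frac{1+A_2\hat b_2(z)}{\hat b_1(z)}$$

is unbounded as $z\to+\infty$, so it is nonconstant and open. Taking $A_2=\vartheta_cA_{2j_0}$, we find values of $A_1$ arbitrarily near $\vartheta_cA_{1j_0}$ that give a zero with $\operatorname{Re}z>0$. Such a zero survives a small change of $A_2$.

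Choose a small open disc $\mathcal D$ around $\vartheta_cA_{1j_0}$, and then $\vartheta<\vartheta_c$ close to $\vartheta_c$. Freeze all coefficients at their values for $\vartheta$, except that the first coefficient $A$ of mode $j_0$ ranges over $\mathcal D$, with $\bar A$ in mode $-j_0$. Then:

- the intensities are positive and all other modes are stable;
- $\mathcal D$ meets the open set $S$ of stable values of $A$;
- $\mathcal D$ contains an open set disjoint from $S$.

Parallel segments joining these two open sets show that $\partial S\cap\mathcal D$ is uncountable.

**Step 3: all critical zeros cross together.** Define $\psi$ with the frozen $A_2$. Since $S\ne\emptyset$, the functions $\hat b_1$ and $1+A_2\hat b_2$ have no common zero in $\operatorname{Re}z\ge0$. The zeros of $H_{j_0}$ there are thus the solutions of $\psi(z)=A$, and they satisfy $\hat b_1(z)\ne0$. They are simple unless $A$ is one of the countably many critical values of $\psi$.

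A point of $\partial S$ gives at least one imaginary zero and none with positive real part. Among the points of $\partial S\cap\mathcal D$ whose imaginary zeros are all simple, choose $A_0$ with the fewest such zeros. Continue these zeros as local inverses $z_l(A)$ of $\psi$. Near $A_0$ there are no other zeros in $\operatorname{Re}z\ge0$. By minimality, *every* $z_l(A)$ is imaginary at each nearby point of $\partial S$.

Fix $l$. Let $\mathcal U$ be the image under $\psi$ of a small disc centered at $z_l(A_0)$, and let $\mathcal U^-$ be the image of its open left half. Then $\emptyset\ne S\cap\mathcal U\subseteq\mathcal U^-$. The set $\mathcal U^-$ is connected and misses $\partial S$, so $S\cap\mathcal U=\mathcal U^-$.

The half-plane $\{a:\operatorname{Re}(z_l'(A_0)a)<0\}$ is therefore the inner tangent half-plane of $S$ at $A_0$, and it is the same for all $l$. The numbers $1-\zeta^{\pm j_0}$ are linearly independent over $\mathbb R$. Choose $s_0$ so that $\chi$ is not tangent to $\partial S$, and choose $\sigma$ so that $\sigma\chi$ points outward. ∎

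### C.2 A Deterministic Escape Lemma

Suppose $|y|\le\frac18$ and the spacers are at equilibrium. The throttle at $p$ then takes, relative to equilibrium, an extra $w(y_p)$ from $p$ and that much less from $p+s_0$. Here $w(x)=\min(x,\sigma\delta)-\min(0,\sigma\delta)$, and

$$\Big|w(x)-\frac{x-|x|}2\Big|\le\delta,\qquad \Big|w(x)-\frac{1+\sigma}2x\Big|\le|x|\,\mathbf 1[|x|>\delta].\tag{5}$$

A probe's allocation deviates by at most $|y_p|$. By (3) and $N\ge h^{-2}$, whenever $\|y\|_t\le\frac18$ we have

$$y_p(t)=-\sum_{i,s}\alpha_i(s)\,b_i*(y_p-y_{p-s})(t)-h\,b_1*\big(w(y_p)-w(y_{p-s_0})\big)(t)+f_p(t)+e_p(t).\tag{6}$$

The term $f$ collects the probes and the discretization error, and $|f(t)|\le Ch^2\|y\|_t$. The *disturbance* $e$ collects random fluctuations and spacer deviations. In this subsection, the constants $c,C>0$ depend only on the ring of Lemma 5.2.

A *kick of size $\kappa$ at $T_1$* is a function $\mathsf k$ supported on $[T_1,T_1+1]$ such that $|\mathsf k|\le3\kappa$ and

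$$\int\big|\mathsf k^{(j_0)}(t)-\kappa a\,b_1(t-T_1)\big|\,dt\le9h^2\kappa\qquad\text{for some }a\in\mathbb C\text{ with }\tfrac1{4Q}\le|a|\le3 .$$

**Lemma C.1.** *Take $\delta$ and then $h$ small. For each $\kappa\in(0,\nu]$ there are grid times $T_1<T$, and a rule that decides from $y$ on $[-1,T_1]$ whether to request a kick of size $\kappa$ at $T_1$, with the following property.*

*Let $y$ satisfy (6) with $\|y\|_0\le\nu$. Suppose $e$ equals the requested kick (or zero, if there is none) up to an error of at most $\nu':=h^5\kappa$ on $[0,T]$ and at most $\nu$ on $(T,T']$. Then $|y|\le\frac18$ on $[0,T']$, and $\|y\|_t>\nu$ for $T+1\le t\le T'$.*

**Proof.** Replacing $w(x)$ in (6) by $x/2$ gives the *damped* linear system. Replacing it by $(1+\sigma)x/2$ gives the *amplified* one. In mode $j_0$, their first coefficients differ from the critical one by $-\sigma h\chi/4$ and $+\sigma h\chi/4$ respectively.

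By Lemma 5.2, the continued zeros have $\operatorname{Re}z_l\le-ch$ in the damped system and $ch\le\operatorname{Re}z_l\le Ch$ in the amplified one. For some $\gamma\in(0,\frac14)$ independent of $h$, all other zeros of mode $j_0$, and all zeros of the modes $j\ne\pm j_0$, have $\operatorname{Re}z\le-3\gamma$.

View (6) as either linear system on $[0,\infty)$, with all remaining terms collected in a forcing $F$. This includes the effect of times before $0$. Write

$$\frac1H=1-(H-1)+\frac{(H-1)^2}H.$$

The last term is $O(|z|^{-2})$, so its inversion contour can be moved to $\operatorname{Re}z=-2\gamma$. With the notation $F^\sharp(t)=\sup_{0\le s\le t}e^{-\gamma(t-s)}|F(s)|$, this gives

$$y^{(j)}(t)=O\big((F^{(j)})^\sharp(t)\big)\ \ (j\ne\pm j_0),\qquad y^{(j_0)}(t)=\sum_l\frac{\xi_l(t)}{H_{j_0}'(z_l)}+O\big((F^{(j_0)})^\sharp(t)\big),\tag{7}$$

where $\xi_l(t)=\int_0^te^{z_l(t-s)}F^{(j_0)}(s)\,ds$.

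**Step 1: the ring stays in the range of (6).** This step uses the damped system, and about $e$ it uses only that $|e|\le4\nu\le h\delta$.

Suppose $|y|\le\frac18$ before a grid time $t_0$. Let $\Pi$ be the projection on modes $\pm j_0$. Let $Y_1$ and $Y_2$ be the suprema of $|\Pi y|$ and $|y-\Pi y|$ on $[0,t_0]$.

Since $Q$ is a power of two, some $p_0$ has $\zeta^{j_0p_0}=-1$. The vector $(|(\Pi y)_p|)_p$ is invariant under the shift by $p_0$, so its $j_0$ coefficient vanishes. The $j_0$ coefficient of $(|y_p|)_p$ therefore has modulus at most $Y_2$. By (5),

$$|F|\le Ch(Y_1+Y_2+\delta),\qquad |F^{(j_0)}|\le Ch(hY_1+Y_2+\delta).$$

Since $\int_0^\infty|e^{z_lt}|\,dt\le C/h$, (7) gives

$$Y_1\le C(hY_1+Y_2+\delta),\qquad Y_2\le Ch(Y_1+Y_2+\delta).$$

For small $h$ this yields $Y_1+Y_2\le C\delta$, which is at most $\frac18$ by the choice of $\delta$. Induction on $t_0$ proves the first claim.

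**Step 2: a growth criterion.** From now on use the amplified system, and let $|\xi|$ be the Euclidean norm of $(\xi_l)$. Put $\mathcal E(t)=\nu e^{-\gamma t}+e^\sharp(t)$. By (5),

$$|F(t)-e(t)|\le C\big(h\,\mathbf 1[\|y\|_t>\delta]+h^2\big)\|y\|_t+C\nu\,\mathbf 1[t\le1].\tag{8}$$

Hence $F^\sharp\le C(hy^\sharp+\mathcal E)$, while (7) gives $y^\sharp\le C(\xi^\sharp+F^\sharp)$. Absorbing the term of order $h$, and using $\xi_l'=z_l\xi_l+F^{(j_0)}$, we get

$$\|y\|_t\le C(\xi^\sharp+\mathcal E),\qquad F^\sharp\le C(h\xi^\sharp+\mathcal E),\qquad |\xi|'\ge ch|\xi|-C|F|\ \text{ a.e.}\tag{9}$$

Fix $\delta_2=c\delta$ so that $\xi^\sharp+\mathcal E\le4\delta_2$ implies $\|y\|_t\le\delta$.

*Claim.* Suppose $\xi^\sharp(t_1)\le2|\xi(t_1)|$ and $\xi_0:=\min(|\xi(t_1)|,\delta_2)>0$. If $\mathcal E\le h^2\xi_0$ on $[t_1,t_2]$, then on that interval

$$\xi^\sharp\le2|\xi|,\qquad |\xi(t)|\ge\min\big(\delta_2,\ \xi_0e^{ch(t-t_1)}\big).$$

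To prove it, consider the maximal interval from $t_1$ on which $\xi^\sharp\le3|\xi|$ and $|\xi|\ge\xi_0/2$. There, (9) gives $|\xi|'\ge-Ch|\xi|\ge-\gamma|\xi|$. So $e^{\gamma t}|\xi(t)|$ is nondecreasing, and $\xi^\sharp\le2|\xi|$ persists.

Wherever $|\xi|\le\delta_2$ as well, we have $\|y\|_t\le\delta$. Then (8) gives $|F|\le Ch^2|\xi|$, and so $|\xi|'\ge ch|\xi|$. Both defining inequalities are thus strictly improved, and by continuity the interval is all of $[t_1,t_2]$.

**Step 3: meeting the criterion.** Choose $T_0>1$ with $\nu e^{-\gamma T_0}\le\nu'$. By Step 1, $|\xi|$ has a bound on $[0,T_0]$ that is uniform over trajectories. Choose $T_1$ so large that $e^{-\gamma(T_1-T_0)}$ times this bound is at most $h^2\kappa$.

If some $t_1\in[T_0,T_1]$ has $\xi^\sharp(t_1)=|\xi(t_1)|\ge h^2\kappa$, request no kick. Then $\mathcal E\le2h^5\kappa$ on $[t_1,T]$, and the claim applies.

Otherwise $\xi^\sharp(T_1)\le h^2\kappa$, because the supremum defining it is attained at a time where $\xi^\sharp=|\xi|$. Request a kick, and put $\tau=1+(3/\gamma)\log(1/h)$. Note that $h\tau\to0$ as $h\to0$.

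On $[T_1,T_1+\tau]$, (8) and (9) give $|F-e|\le Ch(\xi^\sharp+\kappa)$. The maximum $\Xi$ of $\xi^\sharp$ there thus satisfies $\Xi\le C\kappa+Ch\tau\,\Xi$, so $\Xi\le C\kappa$. It follows that

$$\xi_l(t)=\kappa a\,\hat b_1(z_l)\,e^{z_l(t-T_1)}+O(h\tau\kappa)\qquad(T_1+1\le t\le T_1+\tau).$$

On this interval $|\xi|\ge c\kappa$, and $|\xi|$ is constant up to a factor $1+O(h\tau)$. At $t_1=T_1+\tau$, everything before $T_1+1$ is discounted by a factor of at most $h^3$. Hence $\xi^\sharp(t_1)\le2|\xi(t_1)|$, and $\mathcal E\le5h^3\kappa$ on $[t_1,T]$. The claim applies again.

In both cases $t_1\le T_1+\tau$ and $\xi_0\ge h^2\kappa$. So one fixed $T$ gives $|\xi(T)|\ge\delta_2$ and $\xi^\sharp(T)\le2|\xi(T)|$.

**Step 4: no return.** On $[T,T']$ we have $\mathcal E\le5\nu\le h^2\delta_2$. The claim and (9) give $|\xi|\ge\delta_2$ and $F^\sharp\le Ch|\xi|$ there. For $t\ge T+1$ and $s\in[t-1,t)$, (7) then reads

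$$y^{(j_0)}(s)=\sum_l\frac{\xi_l(t)}{H_{j_0}'(z_l)}e^{z_l(s-t)}+O(h|\xi(t)|).$$

As $h\to0$, the $z_l$ converge to distinct simple zeros. The exponentials are therefore linearly independent on a unit interval, uniformly in small $h$. Thus $\|y\|_t\ge c|\xi(t)|\ge c\delta_2>h^3\delta=\nu$. ∎

### C.3 The Stochastic System

Fix $N$ and the network. Let $U_{v,s}$ be the vector of copies assigned in one step to type-$v$ tasks of duration $s$, counted by pool and divided by $mn$. The step is *$x$-typical* if

$$\sum_{v,s}\big\|U_{v,s}-\lambda_v\Pr(D_v=s)W_v(\Phi)\big\|_1\le x .$$

Let $v_0$ be the circulating type with law 1 and list $(0,1)$. The step is *$(x,\kappa)$-tilted* if the same bound holds with $\lambda_{v_0}+\kappa$ in place of $\lambda_{v_0}$, where $0<\kappa<1-\Lambda$.

**Lemma C.2.** *For each $x>0$ there is $c(x)>0$ such that, for large $m,n$ and given any past, a step fails to be $x$-typical with probability at most $e^{-c(x)m}$. It is $(x,\kappa)$-tilted with probability at least $e^{-m(\mathcal I(\kappa)+o(1))}$. Here $\mathcal I$ does not depend on $x$, and $\mathcal I(\kappa)\to0$ as $\kappa\to0$.*

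**Proof.** Let dispatcher $j$ see levels $\Phi^j$. Its allocation to a type-$v$ task, divided by $n$, is within $3\|\Phi^j-\Phi\|_1$ of $W_v(\Phi)$. For an accepted task this is Lemma 3.1. A drop forces $\|\Phi^j-\Phi\|_1\ge1$, because the reserve has level at least $4$.

For a server type $r$ and a set $\mathcal S$ of dispatchers, Hoeffding's inequality for sampling without replacement gives

$$\Pr\Big(\Big|\sum_{j\in\mathcal S}(\phi^j_r-\phi_r)\Big|>x'm\Big)\le2e^{-2x'^2mn}.$$

By a union bound, $\frac1m\sum_j\|\Phi^j-\Phi\|_1\le2Rx'$ outside an event of probability at most $R2^{m+1}e^{-2x'^2mn}$. For large $n$, this is exponentially small in $m$.

The $m$ type-and-duration marks are i.i.d. on a finite set that includes "no arrival", and they are independent of the partition. Hoeffding's inequality for their frequencies gives the first claim. Sanov's lower bound gives the second, with $\mathcal I(\kappa)$ the relative entropy of the tilted mark law. ∎

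**Spacers.** A spacer's deviation obeys a linear recursion driven by the one-step errors. Its polynomial is $1+\lambda\sum_{s\ge1}\Pr(D_1\ge s)z^s$, where $\lambda<1$ is the total rate of its two types. Multiplying by $1-z$ gives

$$1-(1-\lambda)z-\lambda\,\mathbb Ez^{D_1+1},$$

whose only zero in the closed unit disc is $z=1$. The original polynomial is positive at $1$, so the recursion is exponentially stable. With no errors, its only bounded two-sided solution is zero.

**Proof of Proposition 5.3.** By the stability of the spacers, there are a constant $C_N$ and a nonincreasing function $J$ such that $|e(t)|\le C_Nx$ whenever the last $J(x)$ steps were $x$-typical.

Suppose one of these steps, at time $T_1$, is tilted instead. The bound on the spacers is unchanged, because $v_0$ uses none of them. The disturbance gains the term $-\kappa\Pr(D_1\ge s)W_{v_0}(\Phi(T_1))$ at $s$ steps later. If $|y(T_1)|\le\frac18$, the $j_0$ coefficient of $W_{v_0}$ has modulus at least $(2\Phi_0-3)/Q\ge1/(4Q)$. Since $N\ge h^{-2}$, the added term is a kick of size $\kappa$.

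Put $x_1=\nu/C_N$ and $c_*=c(x_1)$. Choose $\kappa\le\nu$ with $\mathcal I(\kappa)<c_*/4$. Take $\nu'$ and $T$ from Lemma C.1, and put

$$x_2=\nu'/C_N,\qquad n_1=\lceil N(T+1)\rceil,\qquad n_2=\lfloor e^{c_*m/2}\rfloor .$$

For a grid time $t$, define two events:

- $G_t$: $\|y\|_t\le\nu$, and the last $J(x_2)$ steps were $x_2$-typical.
- $G'_t$: $\|y\|_t\le\nu$, and $\|y\|_{t+s/N}>\nu$ for all integers $s\in[n_1,n_2]$.

Condition on $G_t$ and the past. Require the steps up to $t+T$ to be $x_2$-typical, except for one $(x_2,\kappa)$-tilted step if a kick is requested. Require the next $n_2$ steps to be $x_1$-typical. By Lemma C.2, for large $m,n$ this has probability at least $e^{-c_*m/4}$. By Lemma C.1 it implies $G'_t$.

Among any $n_2$ consecutive grid times, at most $n_1$ of the events $G'_t$ can occur. By stationarity,

$$\Pr(G_0)\le e^{c_*m/4}\Pr(G'_0)\le e^{c_*m/4}\,\frac{n_1}{n_2}\longrightarrow0 .$$

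The last $J(x_2)$ steps are all $x_2$-typical with probability tending to one. Hence $\Pr(\|y\|_0\le\nu)\to0$. ∎
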